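\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gKL}{\operatorname{gKL}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\se}{{\rm se}}
\newcommand{\ev}{\mathbf e}
\newcommand{\Step}{\operatorname{Step}}

\title{Must Curvature Growth Be Paid For?\\Adaptive Temperatures for\\Entropy-Regularized Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

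\begin{document}
\maketitle

\begin{abstract}
We study accelerated coordinate methods for entropy-regularized linear programs with a sparse,
possibly signed, constraint matrix $A$. Podlipnova et al.\ reach dual gap $\eps$ from distance $r$
with $\widetilde O(\nnz(A)+rS_0/\sqrt\eps+rS_1)$ operations plus a transient term. Here $S_0$
measures curvature at the solution and $S_1$ its growth with the gap. We remove the growth and
transient terms. With the same computable constants, and for every block partition, our expected
work is $\widetilde O(\nnz(A)+rS_0/\sqrt\eps)$. With arbitrary valid constants the same work gives
the corresponding Kullback--Leibler guarantee for the primal solution. The bound does not depend
on the initial gap, and the method needs no radius to run. The key ingredient is a third exact
dual in which each exponential factor has its own temperature. A row whose curvature is too large
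can raise its temperatures without increasing the objective, and this happens only
polylogarithmically often per row. On balanced incidence matrices with $m$ rows and bounded column
sparsity, at constant Kullback--Leibler accuracy, the bound improves by a factor of up to
$\sqrt m$, ignoring logarithms.
\end{abstract}

\section{Introduction}
Consider the entropy-regularized linear program
\begin{equation}\label{eq:primal}
\min_{x\ge0}\Bigl\{\ip cx+\gamma\sum_jx_j(\log x_j-1):Ax=b\Bigr\},\qquad A\in\R^{m\times n},
\end{equation}
where $A$ is sparse with columns $a_j$, and the constraints imply $\mathbf1^\top x=1$. Its sum-exp
(SE) dual and the dual gap are
\begin{equation}\label{eq:se}
\phi_\se(\lambda)=-\ip b\lambda+\gamma\sum_j\exp\bigl(\tfrac{a_j^\top\lambda-c_j}{\gamma}\bigr),
\qquad F:=\phi_\se-\phi_\se^\star .
\end{equation}
A partial derivative of $\phi_\se$ needs only one row of $A$, which suits coordinate methods. The
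second derivatives are unbounded, however, so the standard accelerated rates
\citep{allenzhu2016,nesterovstich2017} do not apply.

\paragraph{One bound, two terms.}
\citet{source} overcame this obstacle. They partition the rows into blocks $B$ and prove
$\nabla^2_{BB}\phi_\se\preceq(\kappa_B+\nu_BF)I$. Here $\kappa_B=2\log2\,\bar H_B$, where
$\bar H_B$ bounds the norm of the block Hessian at a solution, and $\nu_B=2\rho_B^2/\gamma^2$ with
$\rho_B=\max_j\|A_{B,j}\|_2$. Let $d_B=|B|+\nnz(A_{B:})$. Given a bound $r$ on the distance to a
dual solution and a bound $\bar\Delta$ on the initial gap, their main theorem (Theorem~4.3 there)
reaches $\E F\le\eps$ with expected total work
\begin{equation}\label{eq:old}
\widetilde O\Bigl(\nnz(A)+\frac{rS_0}{\sqrt\eps}+(r+\chi)S_1\Bigr),\qquad
S_0=\sum_Bd_B\sqrt{\kappa_B},\quad S_1=\sum_Bd_B\sqrt{\nu_B}.
\end{equation}
The number $\chi\ge0$ accounts for a transient, and the hidden factors include
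$\log(\bar\Delta/\eps)$. The growth term $rS_1$ can dominate. On a balanced incidence matrix with
$k$ ones per column it exceeds $rS_0/\sqrt\eps$ by a factor of order $\sqrt{m\eps/(k\gamma)}$.

\paragraph{Why the growth term looks necessary.}
\citet[Proposition~B.1]{source} show that $\nu_B$ is optimal up to a constant. For the abstract
class of functions whose curvature is affine in the gap, \citet[Theorem~7]{lobanov2026} shows that
the corresponding term is optimal up to logarithms, for linear-span methods and for uniformly
sampled coordinate methods. Under the stronger $(L_0,L_1)$ condition, first-order methods need
$\Omega(L_1r)$ queries, and $\widetilde\Omega((L_1r)^{2/3})$ even when the initial gap is small
\citep{rudomanov2026}. Accordingly, the improvement that \citet[Appendix~L.2]{source} leave as an
unproved target is to lower the exponent of $r$ in the growth term from $1$ to $2/3$.

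Other methods use the exponential structure directly. \citet{allenzhuorecchia} accelerate
coordinate descent for packing and covering programs by truncating gradients, which relies on
nonnegativity and on bounds for the individual variables. \citet{sidfordtian} sample coordinates
of a softmax objective by local curvature and accelerate through an outer proximal loop.
\citet{pasechnyuk} use a proximal envelope with global smoothness constants. Area convexity
\citep{sherman2017} and variance-reduced coordinate methods \citep{cjst2020} give fast rates for
bilinear games. Ball acceleration \citep{ball2020} attains the exponent $2/3$ in the number of
linear-system solves. To our knowledge, no earlier method keeps the term $rS_0/\sqrt\eps$ of
\eqref{eq:old} for general $A$ without an additional term polynomial in $r/\gamma$.

\paragraph{Must it be paid?}
The lower bounds treat the objective as a black box, but here we are free to choose the dual. We
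add to \eqref{eq:primal} one entropy inequality per row, chosen so that the solution satisfies it.
The multipliers of these inequalities act as temperatures of the exponential factors, and their
optimal value is zero. When the curvature of a row exceeds its bound at the solution by a
logarithmic factor, increasing its multiplier by a fixed ratio is a descent step. The accelerated
dynamics lower the multiplier only at the rate $t^{-2}$. Each row is therefore heated
polylogarithmically often in the whole run, and all heating together costs
$\widetilde O(\nnz(A))$.

\paragraph{Contributions.}
We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\widetilde O\Bigl(\nnz(A)+\frac{rS_0}{\sqrt\eps}\Bigr)
\end{equation}
(Theorem~\ref{thm:work} and Corollary~\ref{cor:compare}). First, the guarantee $\E F\le\eps$
holds at this cost for signed matrices, for every partition, and for each of the computable
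choices of $\bar H_B$ in \citet{source}. Second, for an arbitrary valid $\bar H_B$ we obtain the
same accuracy for the primal solution. A dual point at this cost and in that generality would
solve general linear inequalities in nearly linear time (Proposition~\ref{prop:barrier}). Third,
neither $r$ nor $\bar\Delta$ is an input, and $\bar\Delta$ does not appear even inside the
logarithms.

The new ingredients are the tempered dual, its row inequalities and the count of heating steps.
The continuous-time form of acceleration is due to \citet{even2021}, and sampling by local
curvature through the factor weights follows \citet{sidfordtian}. Lazy accelerated updates go back
to \citet{leesidford2013} and \citet{fercoq2015}, and were applied to $\phi_\se$ by
\citet{source}. Bounding the number of corrective steps by a monotone quantity is in the spirit of
width reduction \citep{christiano2011}.

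\section{A third exact dual}\label{sec:dual}
We keep the assumptions of \citet{source}: the system $Ax=b$ has a strictly positive solution, and
a given $q$ satisfies $A^\top q=\mathbf1$ and $\ip bq=1$. Zero rows are deleted, and $q$ rules out
zero columns. Write $\rho_i=\|A_{i:}\|_\infty$ and $d_i=1+\nnz(A_{i:})$, and let $\ev_i$ be the
$i$th unit vector. Let $x_j(\lambda)=\exp((a_j^\top\lambda-c_j)/\gamma)$.

The dual has a minimizer $\lambda^\star$, the primal solution is $x^\star=x(\lambda^\star)>0$, and
\begin{equation}\label{eq:gapkl}
F(\lambda)=\gamma\gKL(x^\star\|x(\lambda)),\qquad
\gKL(y\|x):=\sum_j\bigl(y_j\log(y_j/x_j)-y_j+x_j\bigr)
\end{equation}
\citep[Appendices~A and~F]{source}. Normalizing $x$ to unit mass does not increase
$\gKL(x^\star\|x)$. Dividing $c$, $\lambda$ and $\phi_\se$ by $\gamma$ reduces the problem to
$\gamma=1$ and changes neither $A$, $b$ nor $x^\star$. \emph{We take $\gamma=1$ except where
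$\gamma$ is displayed.}

\subsection{The constants}
Call $\mu\in\R^m$ \emph{valid} if
\[
\mu_i\ge\mu_i^\star:=\sum_jA_{ij}^2x_j^\star=\gamma\,\partial^2_{ii}\phi_\se(\lambda^\star)
\qquad\text{for all }i.
\]
Call $\mu$ \emph{certified} if for each $i$ we know $q_i\in\operatorname{span}\{\ev_i,q\}$ with
\begin{equation}\label{eq:cert}
a_j^\top q_i\ge A_{ij}^2\quad\text{for all }j,\qquad \ip b{q_i}\le\mu_i .
\end{equation}
Summing against $x^\star$ shows that a certified $\mu$ is valid. Certified constants always exist.
Let $\alpha_i^-$ and $\alpha_i^+$ be the smallest and largest entries of row $i$, zeros included.
The range--moment constant of \citet[Corollary~3.2]{source} and its certificate are
\begin{equation}\label{eq:range}
\mu_i^{\rm rng}=(\alpha_i^-+\alpha_i^+)b_i-\alpha_i^-\alpha_i^+,\qquad
q_i=(\alpha_i^-+\alpha_i^+)\ev_i-\alpha_i^-\alpha_i^+q .
\end{equation}
Indeed, \eqref{eq:cert} follows from $(A_{ij}-\alpha_i^-)(A_{ij}-\alpha_i^+)\le0$.

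\subsection{The tempered dual}
Fix a valid $\mu$ and set
\[
\Lambda=8+2\log n,\qquad \beta_j=\frac1n\min_{i:A_{ij}\ne0}\frac{\mu_i}{A_{ij}^2}.
\]
Let $i(j)$ be a row attaining the minimum. Then
\begin{equation}\label{eq:beta}
x_j^\star\le n\beta_j,\qquad \sum_jA_{ij}^2\beta_j\le\mu_i,\qquad
A_{i(j),j}^2\,\beta_j=\mu_{i(j)}/n .
\end{equation}
For $u\in\R^m$ and $s\in\R^m_{\ge0}$ put $N_j(u)=a_j^\top u-c_j-\log\beta_j$. The
\emph{temperature}, \emph{logit} and \emph{response} of column $j$ are
\[
\theta_j=1+\sum_iA_{ij}^2s_i,\qquad \tau_j=\frac{N_j(u)}{\theta_j},\qquad
x_j=x_j(u,s)=\beta_je^{\tau_j}.
\]
The \emph{tempered dual} and its gap are
\begin{equation}\label{eq:psi}
\Psi(u,s)=-\ip bu+\sum_j\theta_jx_j+2\Lambda\ip\mu s,\qquad G:=\Psi-\phi_\se^\star .
\end{equation}
This is the dual of \eqref{eq:primal} after adding the constraints
$\sum_jA_{ij}^2x_j(\log(x_j/\beta_j)-1)\le2\Lambda\mu_i$ with multipliers $s_i$. Factor $j$ still
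depends only on the rows that meet column $j$.

\begin{proposition}[Exactness]\label{prop:exact}
The function $\Psi$ is jointly convex, $\Psi(u,0)=\phi_\se(u)$, and
\begin{equation}\label{eq:gap}
G(u,s)\ge\gKL\bigl(x^\star\|x(u,s)\bigr)+\Lambda\ip\mu s .
\end{equation}
In particular $G\ge0$, and $(\lambda^\star,0)$ minimizes $\Psi$.
\end{proposition}

Thus $G$ controls the primal error in the same way as $F$ does in \eqref{eq:gapkl}. With a
certificate, the temperatures can also be exchanged for a shift of the dual point.

\begin{proposition}[Return to the SE dual]\label{prop:round}
If $\mu$ is certified and $\max_j\tau_j\le\Lambda$, then
$\phi_\se\bigl(u-\Lambda\sum_is_iq_i\bigr)\le\Psi(u,s)$.
\end{proposition}

\noindent Both propositions are proved in Appendix~\ref{app:dual}.

\section{Curvature of the tempered dual}\label{sec:curv}
At a point $(u,s)$, define the partial derivative, the \emph{load} and the model constant of row
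$i$ by
\[
g_i=\partial_{u_i}\Psi=\sum_jA_{ij}x_j-b_i,\qquad H_i=\sum_jA_{ij}^2x_j,\qquad
L_i=H_i+3\Lambda\mu_i .
\]
Row $i$ is \emph{overloaded} if $H_i\ge7\Lambda\mu_i$. The proofs for this section are in
Appendix~\ref{app:curv}.

\subsection{Two row inequalities}
\begin{theorem}[Global row model and free heating]\label{thm:row}
Let $u\in\R^m$ and $s\ge0$.
\begin{enumerate}
\item[(a)] For every row $i$ and every $h\in\R$,
\[
\Psi(u+h\ev_i,\ s+h^2\ev_i)\le\Psi(u,s)+g_ih+L_ih^2 .
\]
\item[(b)] If $\max_j\tau_j\le\Lambda$ and row $i$ is overloaded, then
\[
\Psi\bigl(u,\ s+\Lambda^{-1}(s_i+\rho_i^{-2})\ev_i\bigr)\le\Psi(u,s).
\]
\end{enumerate}
\end{theorem}

Part (a) places no restriction on the step length or on the signs of $A$, because the added
temperature $h^2$ absorbs the exponential growth of a long step. Part (b) holds because
$\partial_{s_i}\Psi$ is negative on an overloaded row, and a relative change of $1/\Lambda$ in the
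temperatures lowers each logit by at most one.

The method uses both moves at once. Let $\xi_i=(s_i+\rho_i^{-2})/(2\Lambda)$ if row $i$ is
overloaded before the step, and $\xi_i=0$ otherwise. Define
\begin{equation}\label{eq:step}
\Step(i,h):\qquad u_i\gets u_i+h,\qquad s_i\gets s_i+2h^2+\xi_i .
\end{equation}
We call this a \emph{heating step} if $\xi_i>0$ and an \emph{ordinary step} otherwise. Write
$[\tau]_+=\max\{\tau,0\}$.

\begin{corollary}[One step]\label{cor:step}
If $\max_j\tau_j\le\Lambda$, then $\Step(i,h)$ changes $\Psi$ by at most $g_ih+2L_ih^2$. It raises
each $[\tau_j]_+$ by at most $1$, and raises none of them if $h=0$.
\end{corollary}

\subsection{The starting point}
The SE gap at a start $z$ can be exponential in the distance to $\lambda^\star$. A uniform initial
temperature removes this effect.

\begin{lemma}[Start]\label{lem:start}
Let $r\ge\|z-\lambda^\star\|_2$ and
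$s_{\rm in}=\max_j[N_j(z)/(\Lambda-2)-1]_+/\|a_j\|_2^2$. Let $L_{\rm in}$ be the value of
$\sum_iL_i$ at $(z,s_{\rm in}\mathbf1)$. At this point
\[
\max_j\tau_j\le\Lambda-2,\qquad G\le6r^2L_{\rm in},\qquad L_{\rm in}\le2e^\Lambda\sum_i\mu_i .
\]
\end{lemma}

\noindent Both $s_{\rm in}$ and $L_{\rm in}$ are computed in $O(\nnz(A))$ operations without
knowing $r$.

\section{Accelerated coordinate descent on the tempered dual}\label{sec:alg}
The method runs in continuous time $t$ up to a horizon $T$, and is simulated exactly, one event at
a time. Its state is $(u,s)$ and an auxiliary point $v\in\R^m$. Between events $v$ is constant and
$(u,s)$ follows the \emph{flow}
\begin{equation}\label{eq:flow}
\dot u=\tfrac2t(v-u),\qquad \dot s=-\tfrac2ts .
\end{equation}
Equivalently, $w:=t^2(u-v)$ and $\sigma:=t^2s$ are constant. No auxiliary point is needed for $s$,
since its optimal value is known to be zero.

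Each column stores a \emph{snapshot} $\hat\tau_j$, and to \emph{refresh} the column is to set
$\hat\tau_j\gets[\tau_j]_+$. Its \emph{alarm time} is the first time along the flow, the present
included, at which $|[\tau_j]_+-\hat\tau_j|=1$. It is $\infty$ if there is no such time. Row $i$
is drawn at rate
\begin{equation}\label{eq:rate}
R_i=6\sqrt{\Lambda\mu_i}+\frac{2\hat H_i}{\sqrt{\Lambda\mu_i}},\qquad
\hat H_i=\sum_jA_{ij}^2\hat x_j,\qquad \hat x_j=\beta_je^{\hat\tau_j}.
\end{equation}
This rate dominates $\sqrt{8L_i}$, as acceleration requires. It is also affine in $\hat x$, which
makes the draw cheap.

\begin{algorithm}[t]
\caption{Accelerated coordinate descent with adaptive temperatures ($\gamma=1$)}
\label{alg:main}
\small
\begin{algorithmic}[1]
\Require start $z$; horizon $T>0$; valid $\mu$ with $\mu_i\ge T^{-2}$ for all $i$.
\State $u,v\gets z$; \ $s\gets s_{\rm in}\mathbf1$; \ $t\gets t_0:=L_{\rm in}^{-1/2}$; \ refresh all columns
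\While{$t<T$} \Comment{one round}
  \State let $R_i$ be as in \eqref{eq:rate}, $R=\sum_iR_i$, and $t_{\rm al}$ the earliest alarm time
  \State draw $Y$ exponential with rate $R$; follow \eqref{eq:flow} to the new time $t\gets\min\{t+Y,t_{\rm al},T\}$
  \If{$t<\min\{t_{\rm al},T\}$}
    \State draw $i$ with probability $R_i/R$ and compute $g_i$
    \State $v_i\gets v_i-tg_i/R_i$; \ $\Step(i,-2g_i/R_i^2)$; \ refresh the columns meeting row $i$\label{line:random}
  \ElsIf{$t=t_{\rm al}$}
    \State refresh one column whose alarm time is $t$
  \EndIf
  \While{some column $j$ has $\hat\tau_j>\Lambda-2$}
    \State $\Step(i(j),0)$; \ refresh the columns meeting row $i(j)$\label{line:forced}
  \EndWhile
\EndWhile
\State \Return $(u,s)$
\end{algorithmic}
\end{algorithm}

In what follows $r$ is any upper bound on $\|z-\lambda^\star\|_2$. It enters only the analysis. Put
\[
\ell=\log\Bigl(2+mn+\frac r\gamma\max_i\rho_i+T^2\max_i\mu_i\Bigr).
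\]
In our bounds $\widetilde O$ hides powers of $\ell$.

\begin{theorem}[One run]\label{thm:run}
Algorithm~\ref{alg:main} terminates almost surely. Its output satisfies $\max_j\tau_j\le\Lambda$
and
\[
\E G(u,s)\le\frac{7r^2}{T^2}.
\]
In expectation, row $i$ receives at most $46T\sqrt{\Lambda\mu_i}$ ordinary steps and
$O(\Lambda\ell)$ heating steps.
\end{theorem}

The proof (Appendix~\ref{app:run}) shows that $\Phi=t^2G(u,s)+\|v-\lambda^\star\|_2^2$ is a
supermartingale, however large the loads become. A row that is not overloaded has
$R_i=O(\sqrt{\Lambda\mu_i})$. An overloaded row may have a much larger rate, but each step on it
multiplies $\sigma_i+t_0^2\rho_i^{-2}$ by at least $1+1/(2\Lambda)$. This quantity never
decreases, and $\Lambda\mu_i\sigma_i\le\Phi$ by \eqref{eq:gap}.

\paragraph{Arithmetic cost.}
As in \citet{source}, we count exact real operations, including elementary functions and random
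draws. For general $\gamma$ and any valid $\mu$, rescale to $\gamma=1$, replace each $\mu_i$ by
$\max\{\mu_i,T^{-2}\}$, and run Algorithm~\ref{alg:main}. Return $\widehat x=x(u,s)$ and, if $\mu$
is certified, $\widehat\lambda=\gamma(u-\Lambda\sum_is_iq_i)$.

\begin{theorem}[Sparse work without a growth term]\label{thm:work}
For every $\gamma>0$, start $z$, horizon $T>0$ and valid $\mu$, the expected work of this
procedure, including initialization and output, is
\begin{equation}\label{eq:work}
O\Bigl(\Lambda^3\ell\,\nnz(A)+\Lambda^{5/2}\,T\sum_id_i\sqrt{\mu_i}\Bigr).
\end{equation}
Its primal output satisfies $\gamma\,\E\gKL(x^\star\|\widehat x)\le7r^2/(\gamma T^2)$. If $\mu$ is
certified, for example $\mu=\mu^{\rm rng}$, then also
\[
\E F(\widehat\lambda)\le\frac{7r^2}{\gamma T^2}.
\]
\end{theorem}

\citet[Section~3.2]{source} give three computable choices of $\bar H_B$. They are
\begin{equation}\label{eq:rules}
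\gamma\bar H_B=\rho_B^2;\qquad
\gamma\bar H_B=\min\Bigl\{\rho_B^2,\max_{i\in B}b_i\max_j\omega_{Bj}A_{ij}\Bigr\}\ \text{ if }A\ge0;
\qquad \gamma\bar H_{\{i\}}=\mu_i^{\rm rng},
\end{equation}
where $\omega_{Bj}$ is the number of nonzeros of column $j$ in block $B$.

\begin{corollary}[Comparison with block acceleration]\label{cor:compare}
Take any partition of the rows and any bounds
$\bar H_B\ge\|\nabla^2_{BB}\phi_\se(\lambda^\star)\|_2$, and define $S_0$ as in \eqref{eq:old}.
Given $r$ and $\eps>0$, expected work $\widetilde O(\nnz(A)+rS_0/\sqrt\eps)$ suffices to find
$\widehat x$ with $\gamma\,\E\gKL(x^\star\|\widehat x)\le\eps$. If each $\bar H_B$ comes from
\eqref{eq:rules}, it also suffices to find $\widehat\lambda$ with $\E F(\widehat\lambda)\le\eps$.
\end{corollary}

\noindent Single-row steps cover every partition because splitting a block into its rows does not
increase $S_0$. Both results are proved in Appendix~\ref{app:work}.

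\subsection{The lazy representation}\label{sec:lazy}
We store $v$, $w$ and $\sigma$, and three scalars per column, namely $N_j(v)$, $a_j^\top w$ and
$D_j=\sum_iA_{ij}^2\sigma_i$. Then
\begin{equation}\label{eq:lazy}
\tau_j(t)=\frac{t^2N_j(v)+a_j^\top w}{t^2+D_j}.
\end{equation}
Following the flow requires no update. Between two steps that touch column $j$, its logit is a
linear-fractional function of $t^2$ with positive denominator, and hence monotone. So the alarm
time has a closed form, and few alarms occur. The alarms are kept in a heap, as in a kinetic data
structure \citep{basch1999}.

The loads are never maintained, since one step can change the load of every row that shares a
column with it. A row is drawn by first drawing a column according to its snapshot and then drawing
a row from a fixed table for that column.

\section{Two consequences}\label{sec:cons}
The proofs for this section and the next are in Appendix~\ref{app:cons}.

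\paragraph{Incidence matrices.}
After the rows are rescaled, the number of passes over the data depends on the dimension only
through logarithms.

\begin{corollary}[Incidence matrices]\label{cor:incidence}
Let $A\in\{0,1\}^{m\times n}$ have $k$ ones in every column, and let
$r_\infty\ge\|z-\lambda^\star\|_\infty$ be given. Then $\E F(\widehat\lambda)\le\eps$ is reached
with expected work
\[
\widetilde O\Bigl(\nnz(A)\Bigl(1+r_\infty\sqrt{k/(\gamma\eps)}\Bigr)\Bigr).
\]
\end{corollary}

For a comparison, let $k$ be constant, $b=(k/m)\mathbf1$ and $\eps=\gamma/100$. Suppose that a
constant fraction of the coordinates of $z-\lambda^\star$ have size of order
$r_\infty\ge\gamma$, so that $r$ has order $\sqrt m\,r_\infty$. Up to logarithms, \eqref{eq:old}
is then $\nnz(A)\sqrt m\,r_\infty/\gamma$, whereas our bound is $\nnz(A)\,r_\infty/\gamma$. A
growth term with exponent $2/3$ would still cost $\nnz(A)\,m^{1/3}(r_\infty/\gamma)^{2/3}$.

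\paragraph{Learning the constants.}
For signed rows the ratio $\mu_i^{\rm rng}/\mu_i^\star$ can be arbitrarily large. Our primal
guarantee needs only valid constants, and an approximate solution supplies better ones. This
improves the accuracy-dependent term as well.

\begin{corollary}[True curvature, row by row]\label{cor:learn}
Let $r$, a valid $\mu$, $\eps\in(0,\gamma]$ and $\delta\in(0,1)$ be given. With probability at
least $1-\delta$, one finds $\widehat x$ with $\gamma\gKL(x^\star\|\widehat x)\le\eps$ using
\[
\widetilde O\Bigl(\nnz(A)+\frac r{\sqrt{\gamma\eps}}\sum_id_i
\min\Bigl\{\sqrt{\mu_i},\ \sqrt{\mu_i^\star}+\rho_i\sqrt{\eps/\gamma}\Bigr\}\Bigr)
\]
operations, without knowing $\mu^\star$. Here $\widetilde O$ also hides logarithms of $1/\delta$
and $\gamma/\eps$.
\end{corollary}

\section{Discussion and limitations}\label{sec:limits}
\emph{Uncertified constants.} The bound \eqref{eq:old} yields a dual point for every valid choice
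of constants. Ours yields one for certified constants, and otherwise only a primal point. Removing
this restriction would have a strong consequence.

\begin{proposition}[Why a certificate is assumed]\label{prop:barrier}
Suppose some algorithm achieved $\E F(\widehat\lambda)\le7r^2/(\gamma T^2)$ with expected work
\eqref{eq:work} for every valid $\mu$. Let $M\in[-1,1]^{p\times d}$, $f\in\R^p$ and $\eta\in(0,1)$
be given, and suppose that $My\le f-\eta\mathbf1$ for some $y\in[-1,1]^d$. Then a solution of
$My\le f$ could be found with probability at least $1/2$ in
$(\nnz(M)+p+d)\operatorname{polylog}(2pd/\eta)$ expected operations.
\end{proposition}

\emph{Range of the gain.} When $\eps$ is so small that $rS_0/\sqrt\eps$ dominates \eqref{eq:old},
the bound \eqref{eq:new} has the same order, and our data structures add powers of $\log n$.
Second-order methods, which depend on $\log(1/\eps)$, are not dominated. For matrix scaling and
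two-marginal transport, faster high-accuracy algorithms use graph structure that a general $A$
lacks \citep{cmtv2017,alow2017,chen2022}. Our method changes the objective, so it does not settle
the $2/3$ target of \citet{source} for black-box functions.

\emph{Inputs and arithmetic.} The horizon $T$ is a work budget, and the guarantee holds with the
true distance. Promising a prescribed $\eps$ in advance still requires a bound on that distance.
The results assume exact arithmetic, and we report no experiments.

\subsection*{AI use statement}
The results and the text of this paper were produced by a large language model.

\appendix

\section{The tempered dual and its gap}\label{app:dual}
Let $\psi(N,\theta)=\theta e^{N/\theta}$ on $\R\times(0,\infty)$. As the perspective of the
exponential, $\psi$ is convex and positively homogeneous, and therefore subadditive. With
$\tau=N/\theta$, its partial derivatives are $e^\tau$ and $e^\tau(1-\tau)$. Since
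$\theta_jx_j=\beta_j\psi(N_j(u),\theta_j)$, we obtain the formula for $g_i$ in
Section~\ref{sec:curv} and
\begin{equation}\label{eq:ds}
\partial_{s_i}\Psi=2\Lambda\mu_i-\sum_jA_{ij}^2\beta_je^{\tau_j}(\tau_j-1).
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:exact}.}
The maps $N_j$ and $\theta_j$ are affine, so $\Psi$ is convex. At $s=0$ we have
$x_j=e^{a_j^\top u-c_j}$, so $\Psi(u,0)=\phi_\se(u)$.

Put $\tau_j^\star=N_j(\lambda^\star)=\log(x_j^\star/\beta_j)$. By \eqref{eq:beta},
$\tau_j^\star\le\log n$. From $b=Ax^\star$ we get
$\ip b{u-\lambda^\star}=\sum_jx_j^\star(\theta_j\tau_j-\tau_j^\star)$. Let
$k_j=x_j^\star(\tau_j^\star-\tau_j)-x_j^\star+x_j\ge0$ be the $j$th term of $\gKL(x^\star\|x)$.
Then
\begin{align*}
G&=\sum_j\bigl[\theta_jx_j-x_j^\star-x_j^\star(\theta_j\tau_j-\tau_j^\star)\bigr]+2\Lambda\ip\mu s\\
&=\sum_j\theta_jk_j-\sum_j(\theta_j-1)x_j^\star(\tau_j^\star-1)+2\Lambda\ip\mu s .
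\end{align*}
Now $\theta_j\ge1$, $\tau_j^\star-1\le\Lambda$, and
$\sum_j(\theta_j-1)x_j^\star=\ip{\mu^\star}s\le\ip\mu s$. This gives \eqref{eq:gap}. \qed

\paragraph{Proof of Proposition~\ref{prop:round}.}
Let $\lambda=u-\Lambda\sum_is_iq_i$. By \eqref{eq:cert},
\[
N_j(\lambda)\le\theta_j\tau_j-\Lambda(\theta_j-1)=\tau_j+(\theta_j-1)(\tau_j-\Lambda)\le\tau_j .
\]
Hence $x_j(\lambda)\le x_j(u,s)\le\theta_jx_j(u,s)$. Also
$-\ip b\lambda\le-\ip bu+\Lambda\ip\mu s$. Adding these inequalities gives
$\phi_\se(\lambda)\le\Psi(u,s)$. \qed

\section{Proofs of the row inequalities}\label{app:curv}
\paragraph{Proof of Theorem~\ref{thm:row}(a).}
We claim that for $\theta\ge1$, all real $N$ and $y$, and $\tau=N/\theta$,
\begin{equation}\label{eq:scalar}
\psi(N+y,\theta+y^2)\le\psi(N,\theta)+e^\tau(y+y^2)+3y^2 .
\end{equation}
The case $y=0$ is trivial. For $0<|y|\le1$, subadditivity and the inequality $e^a\le1+a+a^2$ for
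$|a|\le1$ give
\[
\psi(N+y,\theta+y^2)\le\psi(N+y,\theta)+\psi(0,y^2)
=\theta e^\tau e^{y/\theta}+y^2\le\psi(N,\theta)+e^\tau(y+y^2)+y^2 .
\]
For $|y|>1$ we have $y+y^2\ge0$, and
\[
\psi(N+y,\theta+y^2)\le\psi(N,\theta)+\psi(y,y^2)=\psi(N,\theta)+y^2e^{1/y}\le\psi(N,\theta)+3y^2 .
\]
This proves \eqref{eq:scalar}. Apply it to column $j$ with $y=A_{ij}h$, multiply by $\beta_j$, and
sum. By \eqref{eq:beta}, the change in $\Psi$ is at most
$g_ih+(H_i+3\mu_i+2\Lambda\mu_i)h^2\le g_ih+L_ih^2$. \qed

\paragraph{Proof of Theorem~\ref{thm:row}(b).}
Mark quantities at the new point with a prime. Since $A_{ij}^2(s_i+\rho_i^{-2})\le\theta_j$, we
have $\theta_j\le\theta_j'\le(1+1/\Lambda)\theta_j$. If $\tau_j<0$, then $\tau_j'\ge\tau_j$. If
$0\le\tau_j\le\Lambda$, then $\tau_j'\ge\tau_j-\tau_j/\Lambda\ge\tau_j-1$. Thus
$H_i'\ge H_i/e\ge7\Lambda\mu_i/e$.

The function $e^\tau(\tau-2)$ has minimum $-e$, so $e^\tau(\tau-1)\ge e^\tau-e$. By \eqref{eq:ds}
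and \eqref{eq:beta}, at the new point
\[
\partial_{s_i}\Psi\le2\Lambda\mu_i-H_i'+e\mu_i\le\bigl(2\Lambda-7\Lambda/e+e\bigr)\mu_i\le0,
\]
where we used $\Lambda\ge8$. By convexity this derivative is nonpositive on the whole segment from
the old point to the new one. \qed

\paragraph{Proof of Corollary~\ref{cor:step}.}
The new point is the midpoint of $(u+2h\ev_i,s+4h^2\ev_i)$ and $(u,s+2\xi_i\ev_i)$. By
Theorem~\ref{thm:row}, the values at these two points are at most $\Psi+2g_ih+4L_ih^2$ and $\Psi$.
Convexity gives the first claim. With $y=A_{ij}h$, the new logit is
\[
\frac{\theta_j\tau_j+y}{\theta_j+2y^2+A_{ij}^2\xi_i}\le[\tau_j]_++\frac{|y|}{1+2y^2},
\]
which gives the second. \qed

\paragraph{Proof of Lemma~\ref{lem:start}.}
By definition, $s_{\rm in}$ is the least $a\ge0$ such that
$N_j(z)\le(\Lambda-2)(1+a\|a_j\|_2^2)$ for all $j$. This is the bound on the logits. With
\eqref{eq:beta} it gives $H_i\le e^\Lambda\mu_i$, and hence $L_i\le2e^\Lambda\mu_i$. Moreover
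\[
N_j(z)=\tau_j^\star+a_j^\top(z-\lambda^\star)\le\log n+r\|a_j\|_2
\le(\Lambda-2)(1+r^2\|a_j\|_2^2),
\]
so $s_{\rm in}\le r^2$.

Theorem~\ref{thm:row}(a) with $h=-g_i/(2L_i)$, together with the nonnegativity of the gap, gives
$g_i^2\le4L_iG$. Since $e^\tau(1-\tau)\le1$, \eqref{eq:ds} gives
$\partial_{s_i}\Psi\le(2\Lambda+1)\mu_i\le L_i$. Comparing with $(\lambda^\star,0)$ by convexity,
\[
G\le\ip g{z-\lambda^\star}+s_{\rm in}\sum_i\partial_{s_i}\Psi
\le2r\sqrt{L_{\rm in}G}+r^2L_{\rm in}.
\]
Therefore $G\le(1+\sqrt2)^2r^2L_{\rm in}\le6r^2L_{\rm in}$. \qed

\section{Accelerated run and step count}\label{app:run}
This appendix proves Theorem~\ref{thm:run}. Note first that
$L_{\rm in}\ge3\Lambda T^{-2}$, so $t_0<T$.

\paragraph{Invariants.}
We show by induction that every round is finite and that, at the start and end of each round,
\begin{equation}\label{eq:inv}
\hat\tau_j\le\Lambda-2,\qquad |[\tau_j]_+-\hat\tau_j|\le1\qquad\text{for all }j.
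\end{equation}
Lemma~\ref{lem:start} gives this initially. The flow stops no later than the first alarm, so
\eqref{eq:inv} holds along it, and there $\tau_j\le\Lambda-1$. By Corollary~\ref{cor:step},
line~\ref{line:random} raises $[\tau_j]_+$ by at most one and line~\ref{line:forced} does not raise
it. Hence $\max_j\tau_j\le\Lambda$ throughout the round, and the corollary applies to every step.
The second condition of \eqref{eq:inv} persists because each step refreshes all the columns it
changes.

Suppose $\hat\tau_j>\Lambda-2$ in the inner loop. This snapshot was taken after the flow of the
current round, so $\hat\tau_j=\tau_j$. For $i=i(j)$, \eqref{eq:beta} gives
\[
H_i\ge A_{ij}^2\beta_je^{\Lambda-2}=e^6n\mu_i\ge7\Lambda\mu_i .
\]
So line~\ref{line:forced} is always a heating step. It does not increase $G$, and it increases
$s_i$ by at least $\rho_i^{-2}/(2\Lambda)$. Since $\Lambda\ip\mu s\le G$, the inner loop ends, and
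its exit condition restores \eqref{eq:inv}.

\paragraph{The rates.}
Along the flow, \eqref{eq:inv} gives $x_j\le e\hat x_j$ and $\hat x_j\le e(x_j+\beta_j)$. Hence
$H_i\le e\hat H_i$ and $\hat H_i\le e(H_i+\mu_i)$. The first inequality yields
\begin{equation}\label{eq:ratelow}
R_i^2\ge36\Lambda\mu_i+24\hat H_i\ge8L_i .
\end{equation}
If row $i$ is not overloaded, the second yields
$\hat H_i\le e(7\Lambda+1)\mu_i\le20\Lambda\mu_i$, and so
\begin{equation}\label{eq:rateup}
R_i\le46\sqrt{\Lambda\mu_i}.
\end{equation}

\paragraph{The potential.}
Let $\Phi_k$ be the value of $\Phi=t^2G+\|v-\lambda^\star\|_2^2\ge0$ after $k$ rounds, held
constant after termination. Lemma~\ref{lem:start} gives $\Phi_0\le7r^2$.

Condition on the history $\mathcal F_k$ of the first $k$ rounds. The rates of the next round and
its longest possible duration $D=\min\{t_{\rm al},T\}-t$ are then fixed. For $y\in[0,D]$, let
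$\varphi(y)$ be the potential after following the flow for time $y$. Let $J_i(y)$ be the change in
the potential that line~\ref{line:random} would cause at that moment with row $i$. The inner loop
does not increase $\Phi$, and $\mathbb P(Y>y)=e^{-Ry}$. Therefore
\begin{equation}\label{eq:round}
\E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+
\int_0^De^{-Ry}\Bigl(\varphi'(y)+\sum_iR_iJ_i(y)\Bigr)dy .
\end{equation}
We bound the integrand, with all quantities taken at the current point of the flow. Convexity
gives $G\le\ip g{u-\lambda^\star}+\ip{\nabla_s\Psi}s$. So, by \eqref{eq:flow},
\[
\varphi'=2t\bigl(G+\ip g{v-u}-\ip{\nabla_s\Psi}s\bigr)\le2t\ip g{v-\lambda^\star}.
\]
For $h=-2g_i/R_i^2$, \eqref{eq:ratelow} gives $g_ih+2L_ih^2\le-g_i^2/R_i^2$. By
Corollary~\ref{cor:step},
\[
J_i\le-\frac{t^2g_i^2}{R_i^2}-\frac{2tg_i}{R_i}(v_i-\lambda_i^\star)+\frac{t^2g_i^2}{R_i^2}
=-\frac{2tg_i}{R_i}(v_i-\lambda_i^\star).
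\]
Thus $\varphi'+\sum_iR_iJ_i\le0$, and \eqref{eq:round} gives
\begin{equation}\label{eq:pot}
\E\Phi_k\le7r^2\qquad\text{for all }k.
\end{equation}

\paragraph{Ordinary steps.}
These occur only in line~\ref{line:random}. By \eqref{eq:rateup}, the conditional probability that
a round makes an ordinary step on row $i$ is at most
$46\sqrt{\Lambda\mu_i}\int_0^De^{-Ry}dy$. The integral is the conditional expected duration of the
round. The durations sum to at most $T$, so the expected number of ordinary steps on row $i$ is at
most $46T\sqrt{\Lambda\mu_i}$.

\paragraph{Heating steps.}
The quantity $Q_i=\sigma_i+t_0^2\rho_i^{-2}$ is constant along the flow and does not decrease at
any step. A heating step on row $i$ increases it by at least $t^2\xi_i\ge Q_i/(2\Lambda)$. Let
$K_{i,k}$ be the number of such steps in the first $k$ rounds. Initially
$Q_i\ge t_0^2\rho_i^{-2}$, and after $k$ rounds $\Lambda\mu_i\sigma_i\le\Phi_k$ by \eqref{eq:gap}.
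Hence
\[
\Bigl(1+\frac1{2\Lambda}\Bigr)^{K_{i,k}}\le1+\frac{\rho_i^2L_{\rm in}\Phi_k}{\Lambda\mu_i}.
\]
Take logarithms and use $\log(1+1/(2\Lambda))\ge1/(3\Lambda)$. By Jensen's inequality,
\eqref{eq:pot} and $\mu_i\ge T^{-2}$,
\[
\E K_{i,k}\le3\Lambda\log\bigl(1+r^2\rho_i^2T^2L_{\rm in}\bigr)=O(\Lambda\ell).
\]
The last step uses $L_{\rm in}\le2e^8n^2m\max_i\mu_i$ from Lemma~\ref{lem:start}. The bound is
uniform in $k$, so it holds for the whole run by monotone convergence.

\paragraph{Alarms and termination.}
Consider an interval of the run in which no step touches column $j$. There $[\tau_j]_+$ is
monotone by \eqref{eq:lazy} and lies in $[0,\Lambda]$. The interval starts with a refresh, and each
alarm of the column moves its snapshot by exactly one in the direction of monotonicity. So there
are at most $\Lambda$ such alarms. If row $i$ receives $n_i$ steps in total, then
\begin{equation}\label{eq:alarms}
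\#\{\text{alarms}\}\le\Lambda\Bigl(n+\sum_id_in_i\Bigr).
\end{equation}
Every round except the last contains a step or an alarm, and $\E n_i<\infty$. The algorithm
therefore terminates almost surely, with $t=T$. Fatou's lemma and \eqref{eq:pot} give
$T^2\,\E G\le7r^2$ at the output. \qed

\section{Sparse implementation and work proof}\label{app:work}
\paragraph{Sampling.}
Write \eqref{eq:rate} as $R_i=\sum_{j=0}^nP_{ij}\hat x_j$, where
\[
\hat x_0=1,\qquad P_{i0}=6\sqrt{\Lambda\mu_i},\qquad
P_{ij}=2A_{ij}^2/\sqrt{\Lambda\mu_i}\quad(j\ge1).
\]
The matrix $P$ is fixed. Let $P_j=\sum_iP_{ij}$, and build for each $j$ an alias table
\citep{vose1991} for the distribution $(P_{ij}/P_j)_i$ on its support. This takes $O(\nnz(A))$
operations in total, since $m,n\le\nnz(A)$. Keep the numbers $P_j\hat x_j$ in a binary tree of
partial sums, whose root holds $R$. Draw $j$ with probability $P_j\hat x_j/R$ from the tree, and
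then draw $i$ from table $j$. This selects row $i$ with probability exactly $R_i/R$, at cost
$O(\Lambda)$.

\paragraph{Refreshes and steps.}
The alarm time of column $j$ is found by solving $\tau_j(t)=\hat\tau_j+1$ and, if
$\hat\tau_j\ge1$, also $\tau_j(t)=\hat\tau_j-1$. By \eqref{eq:lazy} both equations are linear in
$t^2$. A refresh updates this time in a heap, one leaf of the tree, and a linked list of the
columns with $\hat\tau_j>\Lambda-2$. It costs $O(\Lambda)$.

Once a row $i$ is selected, one scan of it gives $g_i$, $H_i$ and $R_i$. Suppose $u_i$, $v_i$ and
$s_i$ change by $h$, $h_v$ and $h_s$. Then $w_i$ changes by $t^2(h-h_v)$ and $\sigma_i$ by
$t^2h_s$. The three stored scalars change only for the columns meeting row $i$. A step, with its
refreshes, therefore costs $O(\Lambda d_i)$.

\paragraph{Proof of Theorem~\ref{thm:work}.}
Enlarging $\mu_i$ preserves validity and \eqref{eq:cert}. It increases $T\sqrt{\mu_i}$ by at most
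one and $\ell$ by at most a constant. Initialization and output cost $O(\Lambda\nnz(A))$; in
particular $\sum_is_iq_i$ costs $O(m)$ because $q_i\in\operatorname{span}\{\ev_i,q\}$. By
\eqref{eq:alarms}, the total work is
\[
O\Bigl(\Lambda^2\Bigl(\nnz(A)+\sum_id_in_i\Bigr)\Bigr).
\]
Theorem~\ref{thm:run} gives $\E n_i=O(T\sqrt{\Lambda\mu_i}+\Lambda\ell)$, which proves
\eqref{eq:work}.

The rescaled problem has distance at most $r/\gamma$, so $\E G\le7r^2/(\gamma T)^2$.
Proposition~\ref{prop:exact} gives $\gKL(x^\star\|\widehat x)\le G$. For certified $\mu$,
Proposition~\ref{prop:round} applies because the output has $\max_j\tau_j\le\Lambda$, and it gives
$F(\widehat\lambda)\le\gamma G$. \qed

\paragraph{Proof of Corollary~\ref{cor:compare}.}
Take $T=r\sqrt{7/(\gamma\eps)}$. Since $d_B=\sum_{i\in B}d_i$, any $\mu$ with
$\mu_i\le\gamma\bar H_B$ for all $B$ and $i\in B$ satisfies
\[
T\sum_id_i\sqrt{\mu_i}\le r\sqrt{7/\eps}\sum_Bd_B\sqrt{\bar H_B}=O(rS_0/\sqrt\eps).
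\]
For the first claim choose $\mu_i=\gamma\bar H_B$. This is valid because a diagonal entry is at
most the operator norm.

For the second claim choose $\mu=\mu^{\rm rng}$. It remains to check that
$\mu_i^{\rm rng}\le\gamma\bar H_B$ under each rule in \eqref{eq:rules}. The number
$\mu_i^{\rm rng}$ is affine in $b_i\in[\alpha_i^-,\alpha_i^+]$ and equals $(\alpha_i^\pm)^2$ at
the endpoints. So $\mu_i^{\rm rng}\le\rho_i^2\le\rho_B^2$. If $A\ge0$, then also
\[
\mu_i^{\rm rng}=\alpha_i^+b_i-\alpha_i^-(\alpha_i^+-b_i)\le\alpha_i^+b_i
\le b_i\max_j\omega_{Bj}A_{ij}.
\]
This covers all three rules. \qed

\section{Proofs of the consequences}\label{app:cons}
\paragraph{Proof of Corollary~\ref{cor:incidence}.}
Here $\sum_ib_i=k$. Put $\pi_i=b_i+k/m$, and divide row $i$ of $A$ and $b_i$ by $\sqrt{\pi_i}$.
This multiplies the $i$th dual coordinate by $\sqrt{\pi_i}$ and leaves dual values unchanged. In
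the new problem $q_i=\ev_i/\sqrt{\pi_i}$ certifies $\mu_i=1$, because $b_i/\pi_i\le1$. The entries
are at most $\sqrt m$, and the squared initial distance is at most
$r_\infty^2\sum_i\pi_i=2kr_\infty^2$. Apply Theorem~\ref{thm:work} with
$T=r_\infty\sqrt{14k/(\gamma\eps)}$. \qed

\paragraph{Proof of Corollary~\ref{cor:learn}.}
Take $\gamma=1$, and write $H_i(x)=\sum_jA_{ij}^2x_j$. From $\log a\le a-1$ with
$a=\sqrt{x_j/x_j^\star}$ we get $\gKL(x^\star\|x)\ge\sum_j(\sqrt{x_j}-\sqrt{x_j^\star})^2$. The
triangle inequality then gives
\begin{equation}\label{eq:hell}
\bigl|\sqrt{H_i(x)}-\sqrt{\mu_i^\star}\bigr|\le\rho_i\sqrt{\gKL(x^\star\|x)}.
\end{equation}
Let $K=\lceil\log_2(1/\eps)\rceil$ and $\eps_k=2^{-k}$. Stage $k=0,\dots,K$ seeks $x^{(k)}$ with
$\gKL(x^\star\|x^{(k)})\le\eps_k$. It uses the constants
\[
\sqrt{\mu_i^{(0)}}=\min\{\sqrt{\mu_i},\rho_i\},\qquad
\sqrt{\mu_i^{(k)}}=\min\Bigl\{\sqrt{\mu_i},\ \sqrt{H_i(x^{(k-1)})}+\rho_i\sqrt{\eps_{k-1}}\Bigr\}.
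\]
If the earlier stages succeeded, \eqref{eq:hell} shows that $\mu^{(k)}$ is valid and that
\[
\sqrt{\mu_i^{(k)}}\le\min\bigl\{\sqrt{\mu_i},\ \sqrt{\mu_i^\star}+3\rho_i\sqrt{\eps_k}\bigr\}.
\]

Stage $k$ runs $\lceil\log_2((K+1)/\delta)\rceil$ independent copies from $z$ with horizon
$T_k=r\sqrt{28/\eps_k}$. A copy is aborted once its work exceeds four times the bound
\eqref{eq:work}. By Markov's inequality, applied to the work and to $G$, each copy finishes with
$G\le\eps_k$ with probability at least $1/2$. All copies share the same $\Psi$. We take $x^{(k)}$
from the finished copy with the least value of $\Psi$, and stop with failure if no copy finishes.
By \eqref{eq:gap}, the stage fails with probability at most $\delta/(K+1)$.

Finally, $T_k\min\{\sqrt{\mu_i},\sqrt{\mu_i^\star}+3\rho_i\sqrt{\eps_k}\}$ is nondecreasing in
$k$, and $\eps/2\le\eps_K\le\eps$. Summing \eqref{eq:work} over copies and stages gives the
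claim. \qed

\paragraph{Proof of Proposition~\ref{prop:barrier}.}
Append the inequalities $\pm y_i\le2$. The system now has $p'=p+2d$ rows $M_j^\top y\le f_j$, and
it still has a solution with slack $\eta$. Set $\zeta=\eta^2/(8d)$ and
$\gamma=\eta/\log(p'/\zeta)$. Define an instance of \eqref{eq:primal} with $d+1$ rows by
\[
a_j=(M_j,\sqrt\zeta),\quad c_j=f_j\quad(1\le j\le p'),\qquad
a_0=b=(0,\sqrt\zeta),\quad c_0=0 .
\]
The last row fixes the mass. The instance is strictly feasible, since positive weights on the
appended columns can cancel the first $d$ coordinates of any combination of the others.

Write $\lambda=(y,y')$ and $V(y)=\sum_{j\ge1}e^{(M_j^\top y-f_j)/\gamma}$. The minimum of
$\phi_\se$ over $y'$ equals $\gamma+\gamma\log(1+V(y))$, and is attained at
$y'=-\gamma\log(1+V(y))/\sqrt\zeta$. The point with slack $\eta$ shows that a minimizer has
$V(y^\star)\le p'e^{-\eta/\gamma}=\zeta$. So $y^\star$ satisfies all the inequalities, the last
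coordinate of $\lambda^\star$ has absolute value at most $\gamma\sqrt\zeta\le1$, and
$r=3\sqrt d$ is admissible for $z=0$. The mass of $x^\star$ outside column $0$ is at most $\zeta$.
Hence $\mu_i=\zeta$ is valid for every row.

Take $T=16\sqrt d/\gamma$. Then $T\sqrt\zeta=O(\log(p'/\zeta))$, so \eqref{eq:work} is within the
stated bound, and $\E F(\widehat\lambda)\le\gamma/4$. With probability at least $1/2$ we have
$F(\widehat\lambda)\le\gamma/2$, and then $1+V(\widehat y)\le(1+\zeta)e^{1/2}<2$. Every term of
$V(\widehat y)$ is then below one, so $M\widehat y\le f$. \qed

\end{document}
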